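# A nearest point proof of robust second order cone conditions for uncertain multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns multiobjective problems whose objectives and constraints are first-order scaled diagonally dominant sum-of-squares convex polynomials, depending affinely on parameters that range over ellipsoids. Tinh and Chuong proved that, under the Slater condition, the robust weak Pareto solutions of such a problem are characterized by second order cone conditions. We give a short, self-contained proof of their theorem in full. All multipliers are read off at once from the point of least norm in a compact convex set of values and gradients. No convex alternative theorem, minimax theorem or representation theorem for nonnegative polynomials is invoked. We also give short proofs of their duality and relaxation theorems under the original hypotheses. Recovering a robust weak Pareto solution from an optimal solution of the relaxation turns out to need no Slater condition.

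**Keywords** Multiobjective optimization · Robust optimization · Second order cone programming · Convex polynomial · Nearest point

**Mathematics Subject Classification** 90C29 · 90C46 · 90C17 · 90C23

## 1 Introduction

Robust optimization judges a decision by its worst outcome over a set of possible data [2], and this principle extends to problems with several objectives [5, 12]. When the data are SOS-convex polynomials, robust optimality can be certified by semidefinite programming [3, 9]. Chuong, Jeyakumar and Li [4] singled out the smaller class of first-order scaled diagonally dominant sum-of-squares convex (1st-SDSOS-convex) polynomials, for which second order cone programming (SOCP) suffices. Tinh and Chuong [17] developed the robust multiobjective theory for this class.

Their model is the *uncertain* problem

$$\min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_l(x,\omega_l)\le 0,\ l=1,\dots,q\}.\tag{U}$$

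Throughout, $\zeta$ runs over $1,\dots,m$ and $l$ over $1,\dots,q$. The parameters $u_\zeta$ and $\omega_l$ belong to the ellipsoids

$$U_\zeta:=\{u\in\mathbb R^s\mid \|Q_\zeta u\|\le\sqrt{\rho_\zeta}\},\qquad \Omega_l:=\{\omega\in\mathbb R^r\mid \|E_l\omega\|\le\sqrt{\tau_l}\},$$

where $\rho_\zeta,\tau_l>0$ and $Q_\zeta,E_l$ are invertible matrices. (The positive definite matrices of [17] are $Q_\zeta^TQ_\zeta$ and $E_l^TE_l$.) The functions have the form

$$f_\zeta(x,u)=p_\zeta^0(x)+\sum_{i=1}^s u^ip_\zeta^i(x),\qquad g_l(x,\omega)=h_l^0(x)+\sum_{j=1}^r\omega^jh_l^j(x),$$

where $p_\zeta^i,h_l^j$ are polynomials of degree at most an even number $\eta$. The polynomials $f_\zeta(\cdot,u)$, $u\in U_\zeta$, and $g_l(\cdot,\omega)$, $\omega\in\Omega_l$, are 1st-SDSOS-convex (see Definition 2). These assumptions are in force in the whole paper.

The *robust counterpart* of (U) is

$$\min\{F(x):=(F_1(x),\dots,F_m(x))\mid x\in C\},\tag{R}$$

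where

$$F_\zeta(x):=\max_{u\in U_\zeta}f_\zeta(x,u),\qquad C:=\{x\in\mathbb R^n\mid g_l(x,\omega)\le0\ \text{ for all } l \text{ and all }\omega\in\Omega_l\}.$$

Inequalities between vectors, strict or not, are meant in every coordinate.

**Definition 1** Let $\bar x\in C$.

(i) It is a *robust Pareto solution* of (U) if no $x\in C$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$.

(ii) It is a *robust weak Pareto solution* of (U) if no $x\in C$ satisfies $F(x)<F(\bar x)$.

The main theorem of [17], Theorem 1 there and below, gives second order cone (SOC) conditions that are sufficient for robust weak Pareto optimality and, under the Slater condition, necessary. Its proof of necessity has three stages:

1. The convex alternative theorem [15, Theorem 21.1] supplies weights for the nonsmooth worst-case functions.
2. The minimax theorem [16] selects the uncertain parameters.
3. A representation theorem [4, Proposition 5.3] turns the resulting nonnegative polynomial into a sum of squares of binomials.

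Later work on related models uses similar tools. For two-stage SOS-convex problems, Jiang, Hong and Yang [10] keep the first two stages and carry out the third at the known minimizer. Yang, Jiao and Lee [18] treat scalar problems by a Farkas-type lemma for conjugate functions together with the same representation theorem. Guo, Guo and Li [7] obtain certificates from an alternative theorem with a measure as multiplier. One could also start from a robust multiplier rule, as in [12], but this moves the work into the proof of that rule.

This paper has three aims. The first is to prove the main theorem by a single elementary step. We record the value and the gradient at $\bar x$ of every normalized Lagrangian and take the shortest of these vectors. If it is nonzero, it gives a feasible point that improves every objective. If it is zero, the corresponding Lagrangian is the required certificate, by the very definition of 1st-SDSOS-convexity. Only compactness and a Taylor estimate are used. This is done in Sect. 2.

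The second aim is to deduce the duality theorems of [17] from the same argument, with no further separation step. This is done in Sect. 3.

The third aim is to prove the relaxation theorem of [17] without conic duality, and to drop two hypotheses from its second part. This is done in Sect. 4. Theorems 1–5 carry the same numbers as in [17].

The theorems are due to Tinh and Chuong, and the ideas we combine are classical. Lemma 1 is a form of John's multiplier rule [11], proved by the familiar nearest point argument. Shortest convex combinations of gradients are standard descent directions in multiobjective optimization (cf. [6]), and Polak [14] appends function values to gradients in algorithms for semi-infinite minimax problems. That an SOS-convex polynomial with a stationary zero is a sum of squares is due to Helton and Nie [8, Lemma 8], and Lasserre [13] applied this to Lagrangians. Our contribution is to show that these ideas, applied directly to the SOC multipliers, replace all three stages above. No cited result is needed in the proofs.

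## 2 Second-order cone optimality conditions via a nearest point

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb R_\eta[x]$ for the finite-dimensional space of polynomials on $\mathbb R^n$ of degree at most $\eta$.

**Definition 2** (i) A polynomial is *SDSOS* [1] if it is a finite sum of squares $(\beta\pi+\beta'\pi')^2$, where $\pi,\pi'$ are monomials (possibly $1$) and $\beta,\beta'\in\mathbb R$. Those of degree at most $\eta$ form the set $\mathbf{SDSOS}_\eta[x]$.

(ii) A polynomial $d$ is *1st-SDSOS-convex* [4] if $d(x)-d(x')-\langle\nabla d(x'),x-x'\rangle$ is SDSOS in $(x,x')$.

Part (i) agrees with the normal form in [17, Definition 2]. Indeed, leading forms of squares cannot cancel, so only monomials of at most half the degree are needed. Moreover, completing the square reduces all terms in one pair $\pi,\pi'$ to one binomial square and a nonnegative multiple of $\pi^2$.

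Clearly, 1st-SDSOS-convexity is preserved by nonnegative combinations and by adding constants. Fixing $x'=a$ turns each monomial in $(x,x')$ into a multiple of a monomial in $x$. Hence every 1st-SDSOS-convex $d\in\mathbb R_\eta[x]$ satisfies

$$d(x)-d(a)-\langle\nabla d(a),x-a\rangle\in\mathbf{SDSOS}_\eta[x]\qquad\text{for each }a\in\mathbb R^n.\tag{1}$$

Let $\Lambda$ be the closed convex cone of multipliers $\lambda=(\alpha_\zeta^i,\mu_l^j)$, $0\le i\le s$, $0\le j\le r$, such that for all $\zeta$ and $l$,

$$\|Q_\zeta(\alpha_\zeta^1,\dots,\alpha_\zeta^s)\|\le\sqrt{\rho_\zeta}\,\alpha_\zeta^0,\qquad \|E_l(\mu_l^1,\dots,\mu_l^r)\|\le\sqrt{\tau_l}\,\mu_l^0.\tag{2}$$

Write $\alpha^0:=(\alpha_1^0,\dots,\alpha_m^0)$, and for $t\in\mathbb R^m$ define the Lagrangian

$$\sigma_{\lambda,t}:=\sum_{\zeta}\sum_{i=0}^s\alpha_\zeta^ip_\zeta^i+\sum_{l}\sum_{j=0}^r\mu_l^jh_l^j-\langle\alpha^0,t\rangle.$$

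Since $Q_\zeta$ and $E_l$ are invertible, (2) says exactly that $\alpha_\zeta^0,\mu_l^0\ge0$ and

$$(\alpha_\zeta^1,\dots,\alpha_\zeta^s)=\alpha_\zeta^0u_\zeta,\quad(\mu_l^1,\dots,\mu_l^r)=\mu_l^0\omega_l\qquad\text{for some }u_\zeta\in U_\zeta,\ \omega_l\in\Omega_l.\tag{3}$$

So the polynomials $\sigma_{\lambda,t}$ with $\lambda\in\Lambda$ are precisely the nonnegative combinations

$$\sigma_{\lambda,t}=\sum_\zeta\alpha_\zeta^0\big(f_\zeta(\cdot,u_\zeta)-t_\zeta\big)+\sum_l\mu_l^0\,g_l(\cdot,\omega_l).\tag{4}$$

In particular, they are 1st-SDSOS-convex, and

$$\sigma_{\lambda,t}(x)\le\langle\alpha^0,F(x)-t\rangle\qquad\text{for all }x\in C.\tag{5}$$

The multipliers will come from the following lemma.

**Lemma 1** (Stationary zero or common descent) *Let $K\subset\mathbb R_\eta[x]$ be nonempty, compact and convex, and let $\bar x\in\mathbb R^n$ satisfy $e(\bar x)\le0$ for all $e\in K$. Then either some $d\in K$ has $d(\bar x)=0$ and $\nabla d(\bar x)=0$, or there is a point at which every member of $K$ is negative.*

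**Proof** Let $w=(c,v)$ be the point of least norm in the compact convex set

$$J:=\{(e(\bar x),\nabla e(\bar x))\mid e\in K\}\subset\mathbb R\times\mathbb R^n.$$

If $w=0$, the first alternative holds. Suppose $w\neq0$. For each $w'\in J$, the function $\theta\mapsto\|w+\theta(w'-w)\|^2$ on $[0,1]$ is smallest at $0$, so $\langle w,w'-w\rangle\ge0$. That is,

$$c\,e(\bar x)+\langle v,\nabla e(\bar x)\rangle\ge\|w\|^2\qquad\text{for all }e\in K.$$

The polynomials $\varepsilon\mapsto e(\bar x-\varepsilon v)$, $e\in K$, have bounded degrees and coefficients. Hence there is a constant $M$ such that, for all $e\in K$ and $0<\varepsilon\le1$,

$$\begin{aligned}e(\bar x-\varepsilon v)&\le e(\bar x)-\varepsilon\langle v,\nabla e(\bar x)\rangle+M\varepsilon^2\\&\le(1+\varepsilon c)\,e(\bar x)-\varepsilon\|w\|^2+M\varepsilon^2.\end{aligned}\tag{6}$$

Take $\varepsilon$ so small that $1+\varepsilon c\ge0$ and $M\varepsilon<\|w\|^2$. The last expression is then negative for every $e\in K$. $\square$

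Recall that the *Slater condition* asks for a point $\hat x\in\mathbb R^n$ with

$$g_l(\hat x,\omega)<0\qquad\text{for all }l\text{ and all }\omega\in\Omega_l.\tag{7}$$

The *SOC conditions* at $\bar x$, which are (8)–(10) in [17], read

$$\lambda\in\Lambda,\qquad\sigma_{\lambda,F(\bar x)}\in\mathbf{SDSOS}_\eta[x].\tag{8}$$

**Theorem 1** (Necessary and sufficient SOC conditions) *Let $\bar x\in C$.*

(i) *If (7) holds and $\bar x$ is a robust weak Pareto solution of (U), then (8) holds for some $\lambda$ with $\alpha^0\ne0$.*

(ii) *If (8) holds with $\alpha^0\ne0$, then $\bar x$ is a robust weak Pareto solution of (U).*

(iii) *If (8) holds with $\alpha^0>0$, then $\bar x$ is a robust Pareto solution of (U).*

**Proof** (i) Put $t:=F(\bar x)$. The only properties of $t$ that we use are

$$F(\bar x)\le t,\qquad\text{and no }x\in C\text{ satisfies }F(x)<t.\tag{9}$$

The set

$$K:=\Big\{\sigma_{\lambda,t}\ \Big|\ \lambda\in\Lambda,\ \sum_\zeta\alpha_\zeta^0+\sum_l\mu_l^0=1\Big\}$$

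is a linear image of a closed convex set of multipliers, which is bounded by (3). So $K$ is compact and convex. By (5) and (9), its members are nonpositive at $\bar x$.

By (4), $K$ contains every $f_\zeta(\cdot,u)-t_\zeta$, $u\in U_\zeta$, and every $g_l(\cdot,\omega)$, $\omega\in\Omega_l$. A point $x$ making all of these negative would lie in $C$ and satisfy $F(x)<t$, because the maxima defining $F$ are attained. This is excluded by (9).

Lemma 1 therefore gives $\sigma_{\lambda,t}\in K$ whose value and gradient vanish at $\bar x$. By (1) with $a=\bar x$, it belongs to $\mathbf{SDSOS}_\eta[x]$. If $\alpha^0$ were zero, then $\sum_l\mu_l^0=1$, and (4) and (7) would give $\sigma_{\lambda,t}(\hat x)<0$. This is impossible for a sum of squares.

(ii), (iii) By (8) and (5), every $x\in C$ satisfies

$$0\le\sigma_{\lambda,F(\bar x)}(x)\le\langle\alpha^0,F(x)-F(\bar x)\rangle.$$

As $\alpha^0\ge0$ and $\alpha^0\ne0$, this rules out $F(x)<F(\bar x)$. If $\alpha^0>0$, it also rules out $F(x)\le F(\bar x)$ with $F(x)\ne F(\bar x)$. $\square$

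**Remark 1** Keeping the value $e(\bar x)$ as a coordinate is what makes the proof short. With gradients alone, one must restrict attention to the members of $K$ that vanish at $\bar x$. The others, whose values may be arbitrarily close to zero, then need a separate argument. Estimate (6) handles all members together, so active sets and derivatives of maximum functions never appear.

The *robust Karush–Kuhn–Tucker (KKT) condition* holds at $\bar x\in C$ if there are $\alpha^0\in\mathbb R^m_+\setminus\{0\}$, $\mu_l^0\ge0$, $u_\zeta\in U_\zeta$ and $\omega_l\in\Omega_l$ with

$$\sum_\zeta\alpha_\zeta^0\nabla_xf_\zeta(\bar x,u_\zeta)+\sum_l\mu_l^0\nabla_xg_l(\bar x,\omega_l)=0,$$

$$\sum_\zeta\alpha_\zeta^0f_\zeta(\bar x,u_\zeta)=\langle\alpha^0,F(\bar x)\rangle,\qquad\mu_l^0g_l(\bar x,\omega_l)=0\ \text{ for all }l.$$

**Theorem 2** (Equivalence with the robust KKT condition) *For $\bar x\in C$, the following are equivalent.*

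(i) *Condition (8) holds for some $\lambda$ with $\alpha^0\ne0$.*

(ii) *The robust KKT condition holds at $\bar x$.*

(iii) *Some $\lambda\in\Lambda$ with $\alpha^0\ne0$ satisfies*

$$\nabla\sigma_{\lambda,F(\bar x)}(\bar x)=0,\qquad\sum_\zeta\sum_{i=0}^s\alpha_\zeta^ip_\zeta^i(\bar x)=\langle\alpha^0,F(\bar x)\rangle,\qquad\sum_{j=0}^r\mu_l^jh_l^j(\bar x)=0\ \text{ for all }l.$$

**Proof** Write $\sigma:=\sigma_{\lambda,F(\bar x)}$. The substitution (3) identifies (ii) with (iii). Every term of (4) is nonpositive at $\bar x$, so the equations in both statements say that $\sigma(\bar x)=0$ and $\nabla\sigma(\bar x)=0$. By (1), these imply (8). Conversely, (8) and (5) give $\sigma\ge0\ge\sigma(\bar x)$. Thus $\bar x$ is a zero and a minimizer of $\sigma$, and $\nabla\sigma(\bar x)=0$. $\square$

## 3 Robust duality via the same certificate

The dual multiobjective problem of [17] is

$$\max_{(t,\lambda)}\{t\in\mathbb R^m\mid\lambda\in\Lambda,\ \alpha^0\ne0,\ \sigma_{\lambda,t}\in\mathbf{SDSOS}_\eta[x]\}.\tag{D}$$

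A feasible pair $(t,\lambda)$ is a *weak Pareto solution* of (D) if no feasible pair $(t',\lambda')$ has $t'>t$.

**Theorem 3** (i) (Weak duality) *If $x\in C$ and $(t,\lambda)$ is feasible for (D), then $F(x)<t$ does not hold.*

(ii) (Strong duality) *Let $\bar x$ be a robust weak Pareto solution of (U). Then (D) has a weak Pareto solution with $t=F(\bar x)$ if and only if the robust KKT condition holds at $\bar x$. This is the case whenever (7) holds.*

**Proof** (i) By (5), $0\le\sigma_{\lambda,t}(x)\le\langle\alpha^0,F(x)-t\rangle$, where $\alpha^0\ge0$ and $\alpha^0\ne0$.

(ii) By Theorem 2, the robust KKT condition holds exactly when some pair $(F(\bar x),\lambda)$ is feasible for (D). By (i), every such pair is a weak Pareto solution of (D). The last assertion follows from Theorem 1(i). $\square$

**Theorem 4** (Converse duality) *Suppose that $C$ is compact and (7) holds. For each weak Pareto solution $(\bar t,\bar\lambda)$ of (D), there is a robust weak Pareto solution $\bar x$ of (U) with $F(\bar x)\le\bar t$.*

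**Proof** Let $\bar x$ minimize the continuous function $\max_\zeta(F_\zeta-\bar t_\zeta)$ on the nonempty compact set $C$, and let $\gamma$ be the minimum. Then $t:=\bar t+(\gamma,\dots,\gamma)$ satisfies (9). In particular, $\bar x$ is a robust weak Pareto solution. The proof of Theorem 1(i), which used only (7) and (9), gives $\lambda$ such that $(t,\lambda)$ is feasible for (D). Since $(\bar t,\bar\lambda)$ is a weak Pareto solution, $\gamma\le0$. Hence $F(\bar x)\le t\le\bar t$. $\square$

## 4 Recovering robust efficient solutions from SOCP relaxations

In this section $\eta\ge2$, so that the coordinate functions belong to $\mathbb R_\eta[x]$. For $\nu\in\mathbb R^m_+\setminus\{0\}$, the weighted-sum problem and its SOCP dual are

$$\inf\{\langle\nu,F(x)\rangle\mid x\in C\},\tag{$\mathrm P_\nu$}$$

$$\sup_{(\theta,\lambda)}\{\theta\in\mathbb R\mid\lambda\in\Lambda,\ \alpha^0=\nu,\ \sigma_{\lambda,0}-\theta\in\mathbf{SDSOS}_\eta[x]\}.\tag{$\mathrm D_\nu$}$$

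Given a real vector $y=(y_\pi)$ indexed by the monomials of degree at most $\eta$, let $L_y$ be the linear functional on $\mathbb R_\eta[x]$ with $L_y(\pi)=y_\pi$. The SOCP relaxation of [17] is

$$\inf_{(y,\xi_\zeta,\tilde\xi_l,z^\zeta,\tilde z^l)}\ \sum_\zeta\nu_\zeta\big(L_y(p_\zeta^0)+\sqrt{\rho_\zeta}\,\xi_\zeta\big)\tag{$\mathrm D_\nu^*$}$$

subject to the following constraints, for all $\zeta$, $l$ and all monomials $\pi,\pi'$ of degree at most $\eta/2$:

$$Q_\zeta^Tz^\zeta=-\big(L_y(p_\zeta^i)\big)_{i=1}^s,\qquad E_l^T\tilde z^l=-\big(L_y(h_l^j)\big)_{j=1}^r,\tag{10}$$

$$\|z^\zeta\|\le\xi_\zeta,\qquad\|\tilde z^l\|\le\tilde\xi_l,\qquad L_y(h_l^0)+\sqrt{\tau_l}\,\tilde\xi_l\le0,\tag{11}$$

$$L_y(1)=1,\qquad\big\|\big(2L_y(\pi\pi'),\,L_y(\pi^2)-L_y(\pi'^2)\big)\big\|\le L_y(\pi^2)+L_y(\pi'^2).\tag{12}$$

The next lemma passes between $(\mathrm P_\nu)$ and $(\mathrm D_\nu^*)$ in both directions. Its proof includes the Jensen inequality of [4, Proposition 6.1], by the argument that Lasserre [13] used for SOS-convex polynomials.

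**Lemma 2** (Lifting and projecting feasible points)

(i) *For each $a\in C$, problem $(\mathrm D_\nu^*)$ has a feasible point with $y=(\pi(a))_\pi$ and objective value $\langle\nu,F(a)\rangle$.*

(ii) *For each feasible point of $(\mathrm D_\nu^*)$, the point $a:=(L_y(x_1),\dots,L_y(x_n))$ lies in $C$, and $\langle\nu,F(a)\rangle$ is at most the objective value of that feasible point.*

**Proof** For any $y$, the equations (10) determine $z^\zeta$ and $\tilde z^l$, and give $L_y(f_\zeta(\cdot,u))=L_y(p_\zeta^0)-\langle z^\zeta,Q_\zeta u\rangle$. As $u$ ranges over $U_\zeta$, the vector $Q_\zeta u$ fills the ball of radius $\sqrt{\rho_\zeta}$ about the origin. The same reasoning applies to $g_l$, so

$$\begin{aligned}\max_{u\in U_\zeta}L_y(f_\zeta(\cdot,u))&=L_y(p_\zeta^0)+\sqrt{\rho_\zeta}\,\|z^\zeta\|,\\ \max_{\omega\in\Omega_l}L_y(g_l(\cdot,\omega))&=L_y(h_l^0)+\sqrt{\tau_l}\,\|\tilde z^l\|.\end{aligned}\tag{13}$$

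The norm inequality in (12) says that the binary quadratic form $(\beta,\beta')\mapsto L_y\big((\beta\pi+\beta'\pi')^2\big)$ has nonnegative trace and determinant, that is, it is positive semidefinite. Thus (12) means that $L_y(1)=1$ and $L_y\ge0$ on $\mathbf{SDSOS}_\eta[x]$.

(i) Here $L_y$ is evaluation at $a$, so (12) holds. Define $z^\zeta,\tilde z^l$ by (10), and put $\xi_\zeta:=\|z^\zeta\|$ and $\tilde\xi_l:=\|\tilde z^l\|$. Since $a\in C$, (13) gives (11) and the stated value.

(ii) Apply $L_y$ to (1). The linear term vanishes by the choice of $a$, so $d(a)\le L_y(d)$ for every 1st-SDSOS-convex $d\in\mathbb R_\eta[x]$. With (13) and (11), this yields

$$F_\zeta(a)\le L_y(p_\zeta^0)+\sqrt{\rho_\zeta}\,\xi_\zeta,\qquad\max_{\omega\in\Omega_l}g_l(a,\omega)\le0.$$

Both assertions follow. $\square$

**Theorem 5** (Exact SOCP relaxation)

(i) *Suppose that (7) holds and $\bar x$ is a robust weak Pareto solution of (U). Then there is $\nu\in\mathbb R_+^m\setminus\{0\}$ such that*

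$$\min(\mathrm P_\nu)=\max(\mathrm D_\nu)=\min(\mathrm D_\nu^*),$$

*and $(\mathrm D_\nu^*)$ has an optimal solution with $y=(\pi(\bar x))_\pi$.*

(ii) *Let $\nu\in\mathbb R_+^m\setminus\{0\}$, and let $y$ be part of an optimal solution of $(\mathrm D_\nu^*)$. Then $\bar x:=(L_y(x_1),\dots,L_y(x_n))$ solves $(\mathrm P_\nu)$ and is a robust weak Pareto solution of (U). If $\nu>0$, it is a robust Pareto solution.*

**Proof** By Lemma 2, problems $(\mathrm P_\nu)$ and $(\mathrm D_\nu^*)$ have the same infimum for every $\nu$, and both constructions in the lemma send optimal solutions to optimal solutions.

(i) Take $\lambda$ from Theorem 1(i) and put $\nu:=\alpha^0$. By (8), the pair $(\langle\nu,F(\bar x)\rangle,\lambda)$ is feasible for $(\mathrm D_\nu)$. By (5) with $t=0$, every feasible value $\theta$ of $(\mathrm D_\nu)$ satisfies $\theta\le\langle\nu,F(x)\rangle$ for all $x\in C$. Hence this pair solves $(\mathrm D_\nu)$ and $\bar x$ solves $(\mathrm P_\nu)$, with equal values. Lemma 2(i) with $a=\bar x$ gives the required solution of $(\mathrm D_\nu^*)$.

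(ii) By the first paragraph, $\bar x$ solves $(\mathrm P_\nu)$. So $\langle\nu,F(x)-F(\bar x)\rangle\ge0$ for all $x\in C$, and we conclude as in Theorem 1(ii), (iii). $\square$

**Remark 2** In [17], part (ii) is stated under the Slater condition and the assumption that $(\mathrm P_\nu)$ has an optimal solution. The proof above uses neither.

## 5 Conclusions

For 1st-SDSOS-convex data under affine ellipsoidal uncertainty, the SOC optimality theorem of Tinh and Chuong follows from one nearest point and one Taylor estimate. The weights and the worst-case parameters are found together, and the Slater condition serves only to show that the objective weights are not all zero. The same argument gives strong duality and, for a compact feasible set, converse duality. The equality of the weighted-sum and relaxation values needs no multipliers at all. It follows from the tangent representation (1) and the formula for the maximum of a linear function on a ball.
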